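# A Short Convergence Proof for the List-Mode EM and Gamma-Prior MAP Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Byrne proved convergence of an iterative method that contains the expectation maximization maximum likelihood (EMML) algorithm, the maximum *a posteriori* (MAP) algorithm with gamma priors, and the list-mode EM algorithm. We give a simpler proof under the same hypotheses: positive data, a nonnegative matrix with no zero row or column, a positive starting vector, and Byrne's sign conditions on the penalty parameters. The one estimate needed is a weak form of an inequality of Byrne and Lee, obtained here by summing $\log t\le t-1$ once. We apply it at a point where the objective is smallest on the closure of the set of iterates. The proof uses no Pythagorean identities, no descent property, and no optimality or fixed-point conditions.**

*Index Terms*—**Convergence, cross-entropy, EM algorithm, emission tomography, list-mode data.**

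## I. Introduction

In emission tomography, the radionuclide intensities in $J$ voxels are estimated from detected photons. The data may be counts in fixed bins or a list of individual events. In either format the likelihood can be maximized by a multiplicative iteration. For bins this is the EMML algorithm of Shepp and Vardi [12] and Lange and Carson [10]. For lists it is the algorithm of Parra and Barrett [11] and Huesman *et al.* [7]. Placing gamma priors on the intensities leads to the MAP algorithm of Lange, Bahn and Little [9].

Byrne [2, Theorem 5.1] treated all three as one method for minimizing a penalized cross-entropy, and showed that its iterates converge to a minimizer. His theorem allows the minimizer to be nonunique, the limit to have zero entries, and some penalty weights to be negative. Our purpose is to prove the same theorem with less machinery.

Section II reviews earlier proofs and identifies what we take from them. Section III puts the algorithm in a convenient form and states the theorem. Section IV recovers the three reconstruction methods, and Section V compares the proofs. The proof itself is in the Appendix and relies on none of the cited results.

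## II. A Brief Account of Earlier Convergence Proofs

The early history is told in [2, Section II]. The argument in [12] did not cover limits with zero entries, and the one in [10] assumed a unique solution. Vardi, Shepp and Kaufman [13] settled the general EMML case by drawing on Cover [5] and on Csiszár and Tusnády [6]. Shorter proofs followed from Iusem [8], who used joint convexity of the Kullback–Leibler (KL) distance, and from Byrne [1].

The proof in [2] extends that in [1]. It starts from two Pythagorean identities for the KL distance between arrays. These show that the objective decreases and that cluster points and minimizers are fixed points. Two more lemmas on the KL distance then show that the iterates move closer to every minimizer.

The simplest later proofs known to us are those of Byrne and Lee [3] and of Zhao [14]. Both concern the unpenalized problem, but both can be adapted to the penalized one by the rewriting in Section III, so we compare our proof with them as well. A recent mirror-descent analysis [4] assumes that the logarithms of the iterates are bounded, which excludes limits with zero entries.

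Byrne and Lee consider $f(x)=\mathrm{KL}(y,Px)$, where $P$ has unit column sums. With $x^k$ the EMML iterates and $z'$ the EMML update of an arbitrary $z$, they prove [3, (11.6)]

$$\mathrm{KL}(z',x^k)-\mathrm{KL}(z',x^{k+1})\ge f(x^k)-f(z)+\mathrm{KL}(z',z). \tag{2.1}$$

Their derivation combines the two Pythagorean identities with an inequality comparing the KL distance between arrays to that between their column sums. They show separately that $f(x^k)$ decreases, and then take $z$ to be a cluster point.

Zhao works on the unit simplex and begins with an optimal solution. The Karush–Kuhn–Tucker (KKT) conditions at that solution supply the weights for an application of Jensen's inequality [14, Lemmas 1 and 3]. Together with Cover's monotonicity lemma, this gives an $O(1/k)$ rate for the objective. Convergence of the iterates then follows from a subsequence argument and Pinsker's inequality.

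Our Lemma A.1 is a weighted form of (2.1) without its last term. Its proof is a relative of Zhao's Jensen calculation and uses the familiar EM weights. The idea of forcing convergence through a decreasing KL distance goes back at least to [6]. Measuring that distance from $z'$ instead of $z$ is taken from [3], as is the closing argument for optimality.

We contribute two simplifications. First, once the last term of (2.1) is discarded, the rest follows in a single step from $\log t\le t-1$, for every $z$ at which the objective is finite. Second, choosing $z$ to minimize the objective on the closure of the set of iterates gives convergence immediately, before anything is known about descent or about global minimizers.

## III. The Algorithm and the Theorem

For $a,t>0$ put $\mathrm{KL}(a,t)=a\log(a/t)+t-a$ and $\mathrm{KL}(a,0)=+\infty$. For $t\ge0$ put $\mathrm{KL}(0,t)=t$. The KL distance between vectors is the sum of the distances between their entries.

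Let $y\in\mathbb R^N$ have positive entries. Let $P$ be a nonnegative $N$ by $J$ matrix with no zero row or column, and write $s_j=\sum_n P_{nj}$. Let $\gamma_j\ge0$ and $\beta_j\in\mathbb R$ satisfy

$$d_j:=s_j+\beta_j>0,\qquad c_j:=\beta_j\gamma_j\ge0,\qquad j=1,\dots,J. \tag{3.1}$$

The function to be minimized over $x\ge0$ is

$$G(x)=\mathrm{KL}(y,Px)+\sum_{j=1}^J\beta_j\,\mathrm{KL}(\gamma_j,x_j), \tag{3.2}$$

where terms with $\beta_j=0$ are omitted. With $\alpha_j=s_j/d_j$, Byrne's iteration is

$$x_j^{k+1}=\alpha_js_j^{-1}x_j^k\sum_{n=1}^N P_{nj}\frac{y_n}{(Px^k)_n}+(1-\alpha_j)\gamma_j. \tag{3.3}$$

To shorten the notation we use the standard device of treating a conjugate prior as extra data. Expanding (3.2) gives, for a constant $C$,

$$G(x)=C+\sum_j d_jx_j-\sum_n y_n\log(Px)_n-\sum_{j:\,c_j>0}c_j\log x_j .$$

For each $j$ with $c_j>0$, append the $j$th unit row vector to $P$ and the entry $c_j$ to $y$. Call the resulting matrix $A$ and the resulting positive vector $b$. Then

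$$G(x)=C+\sum_j d_jx_j-\sum_i b_i\log(Ax)_i. \tag{3.4}$$

Thus $G$ is a continuous map from the nonnegative orthant into $(-\infty,+\infty]$, and it is finite exactly on

$$X=\{x\ge0 \mid (Ax)_i>0\text{ for all }i\}.$$

For $x\in X$ define $x'$ by

$$x'_j=\frac{x_j}{d_j}\sum_i A_{ij}\frac{b_i}{(Ax)_i}. \tag{3.5}$$

The map $x\mapsto x'$ is continuous on $X$. Since $A$ has no zero row or column, every positive vector lies in $X$ and has a positive image. The row appended for $j$ contributes $c_j/d_j=(1-\alpha_j)\gamma_j$ to $x'_j$, and $\alpha_js_j^{-1}=1/d_j$. Hence (3.3) reads $x^{k+1}=(x^k)'$. Multiplying (3.5) by $d_j$ and summing gives

$$\sum_j d_jx'_j=\sum_i b_i. \tag{3.6}$$

The following result is proved in the Appendix.

*Theorem 3.1 (Byrne [2, Theorem 5.1]):* Let $y$, $P$, $\beta$ and $\gamma$ be as above, with (3.1) in force. For every starting vector $x^0$ with positive entries, the sequence defined by (3.3) converges to a minimizer of $G$ over the nonnegative orthant.

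## IV. Three Particular Cases

### A. The EMML Algorithm

When every $\beta_j$ is zero, we have $A=P$, $b=y$ and $d_j=s_j$. The iteration is that of [10] and [12], and its limit minimizes $\mathrm{KL}(y,Px)$.

### B. The MAP Algorithm With Gamma Priors

When all $\beta_j$ and $\gamma_j$ are positive, the iteration is that of [9]. Here $A$ is $P$ stacked on the identity matrix. The limit lies in $X$, so all its entries are positive.

### C. The List-Mode EM Algorithm

Let $d_j>0$ be the probability of detecting an emission from voxel $j$, and take $y_n=1$, $\gamma_j=0$ and $\beta_j=d_j-s_j$. Then $A=P$, and the iteration is that of [7] and [11]. Negative values of $\beta_j$ need no separate treatment, since $\beta_j$ enters (3.4) and (3.5) only through $d_j$.

## V. Closing Remarks

The table lists the intermediate results used in the proofs discussed in Section II.

| Intermediate result | Byrne [2] | Byrne and Lee [3] | Zhao [14] | This paper |
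|---|---|---|---|---|
| Two Pythagorean identities | yes | yes | no | no |
| KL inequality between arrays and their column sums | yes | yes | no | no |
| Monotonicity of the objective | yes | yes | yes | no |
| A global optimum exists and is a fixed point | yes | no | yes (KKT) | no |

Zhao needs monotonicity for his rate and could avoid it if he sought only convergence. The KKT step is essential to his calculation, because it makes the Jensen weights sum to one. The calculation in our Appendix is about as long as that Jensen step alone and requires no such preparation. Like the other three proofs, ours uses compactness and the fact that the KL distance detects convergence.

Monotonicity and the rate can still be read off afterward. Let $D$ be the weighted KL distance defined in the Appendix. Taking $z=x^k$ and $x=x^{k+1}$ in Lemma A.1 gives

$$G(x^{k+1})\le G(x^k)-D(x^{k+1},x^{k+2}).$$

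The limit $x^\infty$ lies in $X$, so it is a fixed point by continuity. Taking $z=x^\infty$ and summing the lemma over $x=x^0,\dots,x^k$ then gives

$$G(x^k)-G(x^\infty)\le \frac{D(x^\infty,x^0)}{k+1},$$

which is the counterpart, under the hypotheses of Theorem 3.1, of the rate in [14, Theorem 1].

## Appendix
## Proof of the Theorem

For a nonnegative vector $w$ and a positive vector $x$, let

$$D(w,x)=\sum_j d_j\,\mathrm{KL}(w_j,x_j).$$

For fixed $a\ge0$, the function $\mathrm{KL}(a,t)$ of $t>0$ has derivative $1-a/t$ and tends to zero as $t\to a$. It therefore increases strictly from zero as $t$ moves away from $a$. Hence $0\le D(w,x)<\infty$ and, for fixed $w$, we have $D(w,x)\to0$ if and only if $x\to w$.

*Lemma A.1:* For every positive vector $x$ and every $z\in X$,

$$G(x)-G(z)\le D(z',x)-D(z',x'). \tag{A.1}$$

*Proof:* Put

$$r_{ij}=\frac{b_iA_{ij}z_j}{(Az)_i}\ge0,\qquad t_{ij}=\frac{(Az)_i}{(Ax)_i}\cdot\frac{x_j}{x'_j}>0 .$$

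From these definitions and (3.5),

$$\sum_j r_{ij}=b_i,\qquad \sum_i r_{ij}=d_jz'_j,\qquad \sum_i r_{ij}t_{ij}=\frac{z_jx_j}{x'_j}\sum_i\frac{A_{ij}b_i}{(Ax)_i}=d_jz_j .$$

Multiply $\log t_{ij}\le t_{ij}-1$ by $r_{ij}$ and sum over $i$ and $j$. Using (3.6) on the right, we get

$$\sum_i b_i\log\frac{(Az)_i}{(Ax)_i}-\sum_j d_jz'_j\log\frac{x'_j}{x_j}\le\sum_j d_j(z_j-x'_j).$$

With (3.4), this yields

$$
\begin{aligned}
G(x)-G(z)&=\sum_j d_j(x_j-z_j)+\sum_i b_i\log\frac{(Az)_i}{(Ax)_i}\\
&\le\sum_j d_j\Big(z'_j\log\frac{x'_j}{x_j}+x_j-x'_j\Big)=D(z',x)-D(z',x').\qquad\blacksquare
\end{aligned}
$$

*The iterates converge.* Let $K$ be the closure of the set $\{x^0,x^1,\dots\}$. By (3.6) it is compact, so the restriction of $G$ to $K$ attains its minimum at some $z\in K$. Since $G(z)\le G(x^0)<\infty$, we have $z\in X$. The map $x\mapsto x'$ is continuous at $z$ and sends iterates to iterates, so $z'\in K$.

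Because $G(x^k)\ge G(z)$ for all $k$, the sequence $D(z',x^k)$ is nonincreasing by (A.1). Because $z'\in K$, its infimum is zero. Therefore $x^k\to z'$.

*The limit is a minimizer.* For any $v\in X$, (A.1) and the continuity of $G$ give

$$D(v',x^k)-D(v',x^{k+1})\ \ge\ G(x^k)-G(v)\ \longrightarrow\ G(z')-G(v).$$

If $G(z')>G(v)$, the nonnegative sequence $D(v',x^k)$ would tend to $-\infty$. So $G(z')\le G(v)$ for all $v\in X$. Since $G=+\infty$ on the rest of the orthant, the theorem is proved. $\blacksquare$

## References

[1] C. Byrne, "Iterative reconstruction algorithms based on cross-entropy minimization," in *Image Models (and their Speech Model Cousins)*, IMA Volumes in Mathematics and its Applications, vol. 80, S. E. Levinson and L. Shepp, Eds. New York: Springer-Verlag, 1995, pp. 1–11.

[2] C. Byrne, "Likelihood maximization for list-mode emission tomographic image reconstruction," *IEEE Trans. Med. Imag.*, vol. 20, pp. 1084–1092, 2001.

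[3] C. L. Byrne and J. S. Lee, "Alternating minimization, proximal minimization and optimization transfer are equivalent," arXiv:1512.03034, 2015.

[4] A. Clerc, S. Martin, N. Papadakis, and G. Steidl, "Reinterpreting EMML as mirror descent for constrained maximum likelihood estimation," arXiv:2602.13063, 2026.

[5] T. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 369–373, 1984.

[6] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, suppl. no. 1, pp. 205–237, 1984.

[7] R. Huesman, G. Klein, W. Moses, J. Qi, B. Reutter, and P. Virador, "List-mode maximum likelihood reconstruction applied to positron emission mammography (PEM) with irregular sampling," *IEEE Trans. Med. Imag.*, vol. 19, pp. 532–537, 2000.

[8] A. N. Iusem, "A short convergence proof of the EM algorithm for a specific Poisson model," *Revista Brasileira de Probabilidade e Estatística*, vol. 6, pp. 57–67, 1992.

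[9] K. Lange, M. Bahn, and R. Little, "A theoretical study of some maximum likelihood algorithms for emission and transmission tomography," *IEEE Trans. Med. Imag.*, vol. MI-6, pp. 106–114, 1987.

[10] K. Lange and R. Carson, "EM reconstruction algorithms for emission and transmission tomography," *J. Comput. Assist. Tomogr.*, vol. 8, pp. 306–316, 1984.

[11] L. Parra and H. Barrett, "List-mode likelihood: EM algorithm and image quality estimation demonstrated on 2-D PET," *IEEE Trans. Med. Imag.*, vol. 17, pp. 228–235, 1998.

[12] L. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imag.*, vol. MI-1, pp. 113–122, 1982.

[13] Y. Vardi, L. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, pp. 8–37, 1985.

[14] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601, version of Sept. 2022.
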